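# Short Cycle Bases, Long-Lived Covers: The Cycle Lengths That Local Graph Neural Networks Need on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing sees a graph only through its universal cover, and a common remedy is to supply the network with the cycles of length at most $r$. This paper determines how large $r$ must be on random $d$-regular graphs with $n$ nodes and fixed $d\ge3$. With high probability, cycles of length at most $\log_{d-1}n+O(\log\log n)$ generate the integral first homology. Hence a minimum cycle basis has total length $(1+o(1))(d/2-1)\,n\log_{d-1}n$. However, filling every cycle of length up to $2\log_{d-1}n-O(\log\log n)$ still leaves an infinite covering space. Both bounds are sharp up to the error term. For deterministic, isomorphism-invariant networks that pass messages between short cycles and other local patches, the first length is the threshold for separating the double covers of a graph with distinct node attributes. The second is the threshold for a node embedding to determine the graph among connected graphs of all sizes.

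## 1 Introduction

Graph neural networks (GNNs) that aggregate over neighborhoods assign the same vector to a node and to each of its lifts in a covering space. Choi et al. (2023) propose to overcome this limitation by turning the members of a cycle basis into cliques. Their bounded clique adjacency matrix retains only the cycles up to a prescribed length. The same parameter appears as the ring size of cellular networks (Bodnar et al., 2021) and, in effect, as the radius of subgraph networks (You et al., 2021).

Choi et al. leave open how much homological structure their method can incorporate. Their argument also raises a second question. A cycle basis describes the first homology of a graph, whereas covering spaces are governed by its fundamental group. Once the cycles are long enough to contain a basis, has the covering obstruction disappeared?

We answer both questions for random regular graphs. Regular graphs are the standard test case, since those of a given degree all share one universal cover. Their typical diameter is $(1+o(1))\log_{d-1}n$. A breadth-first tree shows that cycles of about twice this length generate both the homology and the fundamental group. We prove that this elementary bound is off by a factor of two for homology and asymptotically exact for the fundamental group.

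Our contributions, all for fixed $d\ge 3$ and with high probability, are as follows.

1. **Short cycle bases:** The integral homology is first generated at cycle length $\log_{d-1}n+\Theta(\log\log n)$. This determines the asymptotic length of a minimum cycle basis. (Theorem 3.2, Section 3)

2. **Long-lived covers:** An infinite cover preserving all cycles of length at most $r$ exists up to $r=2\log_{d-1}n-O(\log\log n)$. Nontrivial finite connected covers of this kind exist up to $r=\frac{12}{11}\log_{d-1}n-O(\log\log n)$, which is past the point where the homology vanishes. (Theorem 3.3, Section 3)

3. **Thresholds for GNNs:** These results give matching upper and lower bounds for two tasks of local networks. The lower bounds hold at every depth, width and order. (Theorem 4.3, Section 4)

## 2 Related Works

**Covering spaces** The invariance of message passing under coverings goes back to Angluin (1980). It is developed for GNNs by Bamberger (2022) and Choi et al. (2023), and for higher-order message passing by Eitan et al. (2025). We need coverings that preserve short cycles. These are the local coverings of Diestel et al. (2022). The case of triangles also appears in Chalopin et al. (2015).

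**Definition 2.1.** Let $G$ be a connected graph. We denote by $X_r(G)$ the 2-complex obtained by attaching a disc along every cycle of length at most $r$. We put $\Gamma_r(G):=\pi_1(X_r(G))$.

**Definition 2.2.** A covering $p:H\to G$ is *$r$-local* if every lift of every closed walk of length at most $r$ is closed.

A closed walk of length at most $r$ decomposes into backtracks and cycles of length at most $r$, so it is null-homotopic in $X_r(G)$. Hence the $r$-local covers of $G$ are exactly the 1-skeleta of the covers of $X_r(G)$.

**Cycle bases** A cycle basis is a basis of $H_1(G;\mathbb F_2)$ consisting of cycles. It is minimum if its total length is least; see Kavitha et al. (2009). Every graph with $n$ nodes and $m$ edges has a basis of total length $O(m\log n)$ (Rizzi, 2009), and even one using each edge $O(\log n)$ times (Knauer, 2026). DeMarco et al. (2013) and Baron & Kahn (2019) determine when cycles of a fixed odd length span the cycle space of an Erdős–Rényi graph. There the degree is a power of $n$.

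**Random topology** A gap between homology and homotopy is known for random 2-complexes (Babson et al., 2011) and random clique complexes (Babson, 2012; Costa et al., 2015; Cohen Antonir et al., 2025). These results concern triangles and polynomial degrees. Rajković (2026) considers $\Gamma_r$ of sparse Erdős–Rényi graphs for fixed $r$. In our setting the degree is bounded and the faces have growing length. We know of no earlier determination of either threshold in this regime.

**Techniques** Our proofs borrow the following ideas. The use of cycles from shortest-path trees follows Horton (1987). The passage from fields to the integers follows Hoffman et al. (2017). Counting the faces of a diagram by multiplicity comes from Gromov's density theorem for random groups (see Ollivier, 2005) and from Babson et al. (2011). Where those works invoke Gromov's local-to-global principle, we use planar separators.

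## 3 Cycle Bases and Local Covers

Throughout, $d\ge3$ is fixed and $b:=d-1$. The graph $G$ is uniformly random among the simple $d$-regular graphs on $n$ nodes, with $dn$ even. We write w.h.p. for "with probability tending to $1$ as $n\to\infty$". Implicit constants may depend on $d$. The cycle rank of a graph $Q$ is denoted by $\beta(Q)$, so w.h.p. $\beta(G)=(d/2-1)n+1$.

**Definition 3.1.** We denote by $r_{\rm hom}(G)$ the least $r$ with $H_1(X_r(G);\mathbb Z)=0$, and by $r_{\rm cov}(G)$ the least $r$ for which $\Gamma_r(G)$ is trivial.

The fundamental cycles of a breadth-first tree give
$$r_{\rm hom}(G)\le r_{\rm cov}(G)\le 2\operatorname{diam}(G)+1. \tag{1}$$

**Theorem 3.2.** *W.h.p.*
$$r_{\rm hom}(G)=\log_b n+\Theta(\log\log n),$$
*and a minimum cycle basis of $G$ has total length $(1+o(1))(d/2-1)\,n\log_b n$.*

The proof sets aside a sparse random matching and restores it one edge at a time. In expectation, each restored edge removes a definite fraction of the remaining homology. See Appendix A.2.

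**Theorem 3.3.** *There is a constant $C$ such that the following hold w.h.p.*

1. *If $r\le 2\log_b n-C\log\log n$, then $\Gamma_r(G)$ is infinite. Consequently*
$$r_{\rm cov}(G)=2\log_b n+O(\log\log n).$$
2. *If $r\le\frac{12}{11}\log_b n-C\log\log n$, then $\Gamma_r(G)$ has finite quotients of arbitrarily large order.*

The proof contracts the rare dense subgraphs of $G$ and applies a deterministic criterion to the result. See Appendices A.3 and A.4.

*Remark* 3.4. By basis exchange, every member of a minimum cycle basis has length at most $r_{\rm hom}(G)$. Thus, w.h.p., filling an entire minimum cycle basis of $G$ leaves a complex whose universal cover is infinite.

## 4 Local Graph Neural Networks

**Motivation** We want a lower bound that does not depend on how a network processes its cycles. We therefore allow hidden states on all small subgraphs whose topology is accounted for by short cycles.

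**Definition 4.1.** An *$r$-patch* of a graph with node attributes is a connected subgraph $P$ whose own diameter is at most $r$ and for which $\Gamma_r(P)$ is trivial. A *marked patch* is a patch together with a tuple of at most $k$ of its nodes, where the order $k$ is arbitrary.

An *$r$-local network* assigns a state to each marked patch $P$.

- The initial state is any function of the attributed isomorphism type of $P$.
- In each layer, $P$ receives a message from every marked patch $P'$ whose subgraph contains, or is contained in, that of $P$. The message consists of the state of $P'$ and the isomorphism type of the nested pair.
- The new state is any function of the old state and the multiset of messages.

The *node embedding* of $v$ is the final state of the patch $\{v\}$. The *graph embedding* is any function of the multiset of all final states.

Nodes, edges, cycles of length at most $r$, and induced balls of radius at most $(r-1)/2$ are patches. So is the union of the cycles of length at most $r$ through a node, as a breadth-first tree shows. The definition therefore includes cellular networks with rings of size at most $r$ and subgraph networks on such balls. It also includes the bounded Cycle-to-Clique network, provided its matrix is built from all cycles in the chosen length range. It excludes random features, global virtual nodes, and an arbitrary choice of basis.

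**Lemma 4.2.** *Let $p:H\to G$ be an $r$-local covering, with attributes pulled back from $G$. In every $r$-local network, each marked patch of $H$ has the same state as its image. If $p$ has degree $q$, each marked patch of $G$ has exactly $q$ preimages.*

**Discriminative power** Combining the lemma with Section 3 gives the following theorem, proved in Appendix A.5.

**Theorem 4.3.** *There is a constant $C$ such that, with $w:=C\log\log n$, the following hold w.h.p. for every choice of node attributes on $G$. Covers carry the pulled-back attributes.*

1. *Suppose the attributes are pairwise distinct, so that $G$ has $2^{\beta(G)}$ pairwise non-isomorphic double covers.*
   - *If $r\le\log_b n$, then $2^{\beta(G)-o(n)}$ of them have equal graph embeddings in every $r$-local network.*
   - *If $r\ge\log_b n+w$, then some $r$-local network separates all of them.*
2. *If $r\le\frac{12}{11}\log_b n-w$, then for infinitely many $q$ there is a connected $q$-fold cover of $G$ that no $r$-local network distinguishes from $q$ disjoint copies of $G$.*
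3. *Let $v$ be any node of $G$.*
   - *If $r\le2\log_b n-w$, then for every $L$ there are arbitrarily large finite connected $d$-regular attributed graphs containing a node that has the same embedding as $v$ in every $r$-local network with $L$ layers.*
   - *If $r\ge2\log_b n+w$, then in some one-layer $r$-local network the embedding of $v$ determines $G$ among all finite connected graphs.*

*Remark* 4.4. Part 3 compares $G$ with graphs of other sizes. It does not assert that two random regular graphs on $n$ nodes are hard to distinguish. Parts 1 and 2 compare graphs of equal size.

## 5 Conclusion

On almost all regular graphs of fixed degree, a cycle basis becomes available when the cycle length reaches about the diameter. The covering obstruction persists until about twice the diameter, where a single patch is already the whole graph. Recovering the homology of a graph and escaping its covers are therefore different requirements on a local network.

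Two questions remain open. We have not determined the coefficients of the $\log\log n$ terms. We also do not know whether nontrivial finite connected $r$-local covers exist when $r=c\log_b n$ and $12/11\le c<2$.

# A Proofs

## A.1 Random regular graphs

We assume that $n$ is large, and write polylog for a quantity bounded by $(\log n)^{O(1)}$. The following published facts hold w.h.p.

- **(F1)** $\operatorname{diam}(G)\le D$ for a deterministic integer $D=\log_b n+\log_b\log n+O(1)$ (Bollobás & Fernandez de la Vega, 1982).
- **(F2)** $G$ is $d$-connected, and so has no bridge (Wormald, 1999).
- **(F3)** $G$ has edge expansion at least a constant $h>0$. That is, at least $h|S|$ edges leave each set $S$ with $|S|\le n/2$ (Bollobás, 1988).

We use expansion in the usual way. Suppose a graph has maximum degree at most $d$ and edge expansion $\eta$. Increasing the radius of a ball multiplies its size by at least $1+\eta/d$ until the size exceeds $n/2$. After that, it multiplies the size of the complement by at most $1-\eta/d$.

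We also use the configuration model, which pairs $dn$ half-edges uniformly at random. Conditioning it to be simple gives $G$, and this event has probability bounded away from zero (Wormald, 1999). Any $e$ prescribed disjoint pairs occur with probability at most $(dn-2e)^{-e}$. In particular:

- **(F4)** For $j\le\log^2n$, the expected number of cycles of length $j$ in $G$ is $O(b^j/j)$.

## A.2 Proof of Theorem 3.2

Put $\ell:=\lceil5\log_bn\rceil$.

**Definition A.1.** Let $G_0$ be a connected graph with $n$ nodes and maximum degree at most $d$. Let $U$ be a set of nodes of even size, and let $s,t\le n$. The pair $(G_0,U)$ is *$(s,t)$-spread* if:

- **(S1)** $H_1(G_0;\mathbb Z)$ is generated by cycles of length at most $\ell$;
- **(S2)** every node is within distance $s$ of all but at most $|U|/(4\ell)$ nodes of $U$;
- **(S3)** every node is within distance $t$ of at least $\log^2n$ nodes of $U$.

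**Lemma A.2.** *Let $(G_0,U)$ be $(s,t)$-spread, let $M$ be a uniformly random perfect matching on $U$, and let $r:=s+t+2$. With probability $1-o(1)$, uniformly in $(G_0,U)$, the map*
$$H_1(G_0;\mathbb Z)\to H_1(X_r(G_0+M);\mathbb Z)$$
*is zero.*

*Proof.* List $U$ in uniformly random order as $u_1,v_1,u_2,v_2,\dots$, and match $u_i$ to $v_i$. We reveal the first $2T$ pairs, where $T:=\lfloor|U|/8\rfloor$. At least half of $U$ stays unrevealed.

Let $N_i\subset H_1(G_0;\mathbb Z)$ be generated by all differences of two walks in $G_0$ from $u_j$ to $v_j$, where $j\le i$ and both walks have length at most $r-1$. The edge $u_jv_j$ closes each such walk to a closed walk of length at most $r$. Hence $N_i$ maps to zero. Put $A_i:=H_1(G_0;\mathbb Z)/N_i$. It suffices to show that $A_{2T}=0$.

Let $\mathcal E_i$ be the event that, after $i$ pairs are revealed, every node is within distance $t$ of at least $\frac14\log^2n$ unrevealed nodes of $U$. These events decrease with $i$. By (S3) and the hypergeometric tail bound, $\mathcal E_{2T}$ fails with probability at most $n\exp(-\Omega(\log^2n))$.

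Fix a field $\mathbb F$ and put $k_i:=\dim(A_i\otimes\mathbb F)$. We claim that on $\mathcal E_i$, for $i<2T$,
$$\mathbb E[k_{i+1}\mid\text{first $i$ pairs}]\le\Big(1-\frac{\log^2n}{10|U|}\Big)k_i. \tag{2}$$

By (S1), we may choose $k_i$ cycles of length at most $\ell$ whose classes form a basis of $A_i\otimes\mathbb F$. Reveal $u:=u_{i+1}$, and let $B$ be the ball of radius $s$ about $u$. By (S2), for each chosen cycle at most $|U|/4$ choices of $u$ leave one of its nodes outside $B$. The expected number of chosen cycles contained in $B$ is therefore at least $k_i/2$.

For each $x\in B$, fix a shortest path $P_x$ from $u$ to $x$. For an oriented edge $e=xy$ with both ends in $B$, put
$$z(e):=P_x+e-P_y\in H_1(G_0;\mathbb Z).$$
A cycle contained in $B$ is the sum of $z(e)$ over its edges. We may thus choose a set $I$ of these edges whose classes $z(e)$ are independent in $A_i\otimes\mathbb F$, with $\mathbb E|I|\ge k_i/2$.

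Now reveal $v:=v_{i+1}$. Let $e=xy\in I$, and suppose there is a path $Q$ of length at most $t$ from $y$ to $v$. Then
$$z(e)=(P_x+e+Q)-(P_y+Q)\in N_{i+1}.$$
On $\mathcal E_i$, such a path exists with probability at least
$$\frac{\frac14\log^2n-1}{|U|}\ge\frac{\log^2n}{5|U|}.$$
The drop $k_i-k_{i+1}$ is at least the number of $e\in I$ with $z(e)\in N_{i+1}$. This proves (2).

Iterate (2) from a time $j\in\{0,T\}$, using $k_j\le dn$. Given the first $j$ pairs, we obtain
$$\mathbb P\big(k_{j+T}>0\text{ and }\mathcal E_{j+T}\big)\le dn\exp(-\tfrac1{90}\log^2n). \tag{3}$$

Taking $\mathbb F=\mathbb Q$ and $j=0$ shows that $A_T$ is w.h.p. finite. Use the edges outside a spanning tree as coordinates on $H_1(G_0;\mathbb Z)$. Each generator of $N_T$ then has norm at most $2r$, so Hadamard's inequality gives $|A_T|\le(2r)^{dn}$. Hence at most $n^2$ primes divide $|A_T|$, and they are determined by the first $T$ pairs.

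Apply (3) with $j=T$ and $\mathbb F=\mathbb F_p$ for each of these primes. By a union bound, w.h.p. $A_{2T}\otimes\mathbb F_p=0$ for all of them. Since $A_{2T}$ is a quotient of $A_T$, it is zero. $\square$

We next find such a matching inside $G$. Put
$$R:=\lceil3\log_b\log n\rceil,\qquad\theta:=b^{-2R}/\log n.$$
Mark each edge of $G$ independently with probability $\theta$. Call an end of a marked edge *isolated* if, in the graph of unmarked edges, its distance from every other end of a marked edge exceeds $2R$. Ends are counted with multiplicity, so a node on two marked edges is not isolated.

Let $M$ consist of the marked edges with two isolated ends. Let $U$ be the set of these ends, and put $G_0:=G-M$.

**Lemma A.3.** *Given $(G_0,U)$, the matching $M$ is uniform on $U$. Moreover, there are deterministic $s=\log_bn+O(\log\log n)$ and $t=O(\log\log n)$ such that $(G_0,U)$ is w.h.p. $(s,t)$-spread.*

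*Proof.* A path in $G_0$ of length at most $2R$ starting in $U$ cannot reach another end of a marked edge. Therefore
$$\operatorname{dist}_{G_0}(u,u')>2R\quad\text{for distinct }u,u'\in U. \tag{4}$$

Replace $M$ by any other perfect matching on $U$, and mark its edges. By (4), the result is a simple $d$-regular marked graph. It has the same probability as before, the same unmarked edges, and the same isolated ends. It therefore yields the same pair $(G_0,U)$, which proves uniformity.

For the second claim, assume (F1)–(F3).

*Step 1: $G_0$ is an expander.* By (4), the $G_0$-balls of radius $R$ about the nodes of $U$ are disjoint. Each has at least $R$ nodes. Otherwise it would be a component of $G_0$ with a single node of $U$, and $G$ would have a bridge.

Let $|S|\le n/2$, and let $\partial_0S$ be the set of edges of $G_0$ leaving $S$. Each edge of $M$ leaving $S$ has an end $u\in S$. The ball about $u$ either lies in $S$ or contains an edge of $\partial_0S$. Hence
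$$h|S|\le2|\partial_0S|+|S|/R.$$
So $G_0$ has edge expansion at least $h/4$, and in particular is connected.

*Step 2: every $G_0$-ball of radius $D+2R$ has more than $n/2$ nodes.* Let $x$ have $G_0$-distance at least $R$ from $U$. Take a breadth-first tree of $G$ rooted at $x$. We count the nodes whose tree path uses an edge of $M$.

The first node of $U$ on such a path has some depth $j\ge R$, and the path up to it lies in $G_0$. By (4), distinct first nodes at depth $j$ have distinct ancestors at depth $j-R$. There are thus at most $2b^{j-R}$ of them. Each has at most $2b^{D-j}$ descendants. The total count is at most
$$4Db^{D-R}=O(n/\log n).$$
All other nodes are within $G_0$-distance $D$ of $x$.

Finally, every node is within $G_0$-distance $2R$ of such an $x$. Indeed, if it is closer than $R$ to some $u\in U$, take $x$ at distance exactly $R$ from $u$ and apply (4). This proves Step 2.

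It follows that $\operatorname{diam}(G_0)\le2D+4R$. Since $4D+8R+1\le\ell$, we obtain (S1).

*Step 3: w.h.p. every node is within $G_0$-distance $R'=O(\log\log n)$ of $U$.* By (F4) and Markov's inequality, w.h.p. only polylog edges of $G$ lie on cycles of length at most $2R+1$. Call the other edges eligible. By (F3) and greedy selection, there is $R'=O(\log\log n)$ such that every $G$-ball of radius $R'$ contains at least $\theta^{-1}\log^2n$ eligible edges at pairwise distance greater than $4R+2$.

An eligible edge belongs to $M$ if it is marked and no other edge with an end within distance $2R$ of it is marked. This event has probability at least $\theta(1-O(b^{2R}\theta))\ge\theta/2$. Given $G$, these events are independent for the selected edges.

Thus each ball misses $M$ with probability at most $\exp(-\frac12\log^2n)$, and a union bound applies. A shortest path in $G$ from a node to $U$ uses no edge of $M$. This proves Step 3.

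A ball of radius $R'$ has polylog nodes, so Step 3 gives $|U|\ge n/\text{polylog}$. By Steps 1 and 2, the complement of any $G_0$-ball of radius $s=D+2R+O(\log\log n)$ has at most $|U|/(4\ell)$ nodes. This is (S2).

If a $G_0$-ball has $N$ nodes, Step 3 shows that enlarging its radius by $R'$ captures at least $N/(3b^{R'})$ nodes of $U$. By Step 1, we reach $N\ge3b^{R'}\log^2n$ at radius $O(\log\log n)$. This is (S3). $\square$

*Proof of Theorem 3.2.* Put $r:=s+t+2=\log_bn+O(\log\log n)$. By Lemmas A.2 and A.3, the probability that some cycle of $G_0$ is nonzero in $H_1(X_r(G);\mathbb Z)$ is $o(1)$.

Suppose $G$ satisfies (F1) and $H_1(X_r(G);\mathbb Z)\ne0$. Before marking edges, choose a cycle of length at most $2D+1$ with nonzero class. It lies in $G_0$ with probability at least $1-(2D+1)\theta\ge1/2$. Such graphs $G$ therefore have total probability $o(1)$. So w.h.p. $r_{\rm hom}(G)\le r$, and $G$ has a cycle basis of total length at most $r\beta(G)$.

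Conversely, put $r_0:=\log_bn+\frac12\log_b\log n$. By (F4), the expected number of cycles of length at most $r_0$ is $O(n/\sqrt{\log n})$. There are thus w.h.p. $o(n)$ of them. Hence $r_{\rm hom}(G)>r_0$, and all but $o(n)$ members of any cycle basis are longer than $r_0$. $\square$

## A.3 Sparse graphs and infinite local covers

This subsection is deterministic.

**Definition A.4.** Let $K$ be a positive integer. A multigraph is *$(\lambda,K)$-sparse* if each subgraph $Q$ with $\beta(Q)\le K$ has at least $\lambda\beta(Q)$ edges.

Deleting an edge lowers the cycle rank by at most one. So every subgraph $Q$ of such a multigraph satisfies
$$|E(Q)|\ge\lambda\min(\beta(Q),K). \tag{5}$$

A disc or spherical *diagram* is a combinatorial map to a 2-complex from a contractible planar complex or from a cell decomposition of the sphere, respectively. Our 2-cells are attached along simple cycles. In this case a diagram is *reduced* if no two faces sharing an edge map to the same 2-cell. We use three standard results.

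- Every null-homotopic closed walk bounds a reduced disc diagram (van Kampen's lemma; see McCammond & Wise, 2002).
- A 2-complex without reduced spherical diagrams is aspherical (Gersten, 1987). A finite aspherical complex has torsion-free fundamental group (Hatcher, 2002, Proposition 2.45).
- There is an absolute constant $c_0\ge1$ such that, from any planar graph with $F$ vertices, one can delete at most $c_0F/\sqrt K$ vertices and leave components with at most $K$ vertices each (Lipton & Tarjan, 1980).

**Theorem A.5.** *Let $Y$ be a finite connected simple graph of minimum degree at least $3$. Suppose $Y$ is $(\lambda,K)$-sparse, where $K\ge c_0^2\lambda^2$. If $0\le r\le2\lambda-6$, then $\Gamma_r(Y)$ is infinite.*

*Proof.* Call a cycle *short* if its length is at most $r$. Linear independence is over $\mathbb F_2$. Let $\mathcal B$ be a maximal family of short cycles in which every subfamily of at most $K$ members is independent. Let $X$ be obtained from $Y$ by filling the members of $\mathcal B$. By (5),
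$$\text{any }f\le K\text{ members of }\mathcal B\text{ cover at least }\lambda f\text{ edges.} \tag{6}$$

*Step 1: $\pi_1(X)=\Gamma_r(Y)$.* Let $C\notin\mathcal B$ be short. By maximality, $C$ belongs to a minimal dependent family $\mathcal C\subset\mathcal B\cup\{C\}$ with $f\le K$ members. The members sum to zero, and their union $Z$ is connected by minimality. Every edge of $Z$ is covered at least twice, so
$$|E(Z)|\le fr/2<\lambda f.$$
By (5), $\beta(Z)\le f-1$.

Attach to $Z$ the $f-1$ discs of $\mathcal C\setminus\{C\}$. By (6) and $r<2\lambda$, every nonempty subfamily of these discs has an edge lying on exactly one of them. We can therefore collapse the discs one at a time. The result is a connected graph of cycle rank $\beta(Z)-(f-1)\le0$, which is a tree. So $C$ is null-homotopic in $X$.

*Step 2: small sets of faces have long boundaries.* Take a reduced diagram over $X$, and let $P$ be a set of at most $K$ of its faces. Call a side of a face in $P$ *exposed* if it is not glued to a side of a face in $P$. We show that at least $6|P|$ sides are exposed.

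Let $m_C$ be the number of faces in $P$ that map to $C\in\mathcal B$. For an edge $e$ of $Y$, put
$$\tau_e:=\sum_{C\ni e}m_C,\qquad\mu_e:=\max_{C\ni e}m_C,$$
where an empty maximum is zero. There are $\tau_e$ sides over $e$, and $\mu_e$ of them come from a most frequent cycle. Since the diagram is reduced, no two of these $\mu_e$ sides are glued together. At most $\tau_e-\mu_e$ of them are glued to other sides in $P$. Hence at least $2\mu_e-\tau_e$ are exposed.

We have $\sum_e\tau_e\le r|P|$. By (6),
$$\sum_e\mu_e=\sum_{j\ge1}\Big|\bigcup_{C:\,m_C\ge j}E(C)\Big|\ge\lambda\sum_{j\ge1}\#\{C:m_C\ge j\}=\lambda|P|.$$
So at least $(2\lambda-r)|P|\ge6|P|$ sides are exposed.

*Step 3: a global isoperimetric inequality.* Take a reduced diagram with $F$ faces and boundary length $a$, where $a=0$ for a sphere. The graph joining faces that share an edge is planar. Delete a set $S$ of at most $c_0F/\sqrt K\le F/\lambda$ faces so that each remaining component has at most $K$ faces.

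An exposed side of a component either lies on the boundary or is glued to a face in $S$. Step 2 gives $6(F-|S|)\le a+r|S|$. Thus $6F\le a+2\lambda|S|\le a+2F$, and
$$F\le a/4. \tag{7}$$
In particular, there is no reduced spherical diagram. So $X$ is aspherical and $\pi_1(X)$ is torsion-free.

*Step 4: the group is infinite.* Suppose $\pi_1(X)$ is finite. Then it is trivial and $X$ is contractible. Hence $\mathcal B$ is a basis of the cycle space of $Y$. The minimum degree condition gives
$$|\mathcal B|=|E(Y)|-|V(Y)|+1>|E(Y)|/3.$$

The sum of all members of $\mathcal B$ is an even subgraph. It splits into edge-disjoint cycles of total length at most $|E(Y)|$. Each of these cycles bounds a reduced disc diagram. By (7), the same even subgraph is therefore a sum of at most $|E(Y)|/4$ members of $\mathcal B$. Expansions in a basis are unique, so $|\mathcal B|\le|E(Y)|/4$. This is a contradiction. $\square$

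## A.4 Proof of Theorem 3.3

Put
$$\Lambda:=\log_bn-60\log_b\log n,\qquad\lambda:=\Lambda-1,\qquad K:=\lceil\log^3n\rceil.$$

**Lemma A.6.** *W.h.p. every connected subgraph $Q\subset G$ with $\beta(Q)\le\log^6n$ has at least $\Lambda(\beta(Q)-1)$ edges.*

*Proof.* A counterexample has $x:=\beta(Q)-1\ge1$ and $e<\Lambda x$ edges. Removing leaves preserves these conditions, so we may assume that its minimum degree is at least two.

Suppressing the nodes of degree two gives a multigraph with at most $2x$ nodes and $3x$ edges. The graph $Q$ is specified by the ends and the length of each of these edges. For given $x$, the number of isomorphism types is thus at most
$$2x(4x^3\Lambda+1)^{3x}\le(\log n)^{58x}.$$

Each type has $e-x$ nodes. In the configuration model, there are $db$ choices of half-edges at a node of degree two, and at most $d!$ at any other node. The expected number of copies is therefore at most
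$$\frac{n^{e-x}(db)^e(d!)^{2x}}{(dn-2e)^e}\le2(d!)^{2x}n^{-x}b^e\le2(d!)^{2x}(\log n)^{-60x}.$$
The sum over all types and all $x\ge1$ tends to zero. $\square$

**Lemma A.7.** *Suppose $G$ is connected and satisfies the conclusion of Lemma A.6. Then contracting a suitable set of edges gives a simple $(\lambda,K)$-sparse graph $Y$ of minimum degree at least $3$.*

*Proof.* Start with the empty edge set $W$. If the multigraph $G/W$ is not $(\lambda,K)$-sparse, it has a connected subgraph $Q$ with $1\le\beta(Q)\le K$ and $|E(Q)|<\lambda\beta(Q)$. Add $E(Q)$ to $W$, and repeat.

We claim that every component $Z$ of $(V(G),W)$ satisfies
$$|E(Z)|\le\lambda\beta(Z),\qquad\beta(Z)\le\Lambda. \tag{8}$$
This holds initially. A new component is formed from $Q$ and at most $\lambda K+1$ old components. Edge counts and cycle ranks both add, so the first inequality persists. Also,
$$\beta(Z)\le K+(\lambda K+1)\Lambda\le\log^6n.$$
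Lemma A.6 then gives $\Lambda(\beta(Z)-1)\le(\Lambda-1)\beta(Z)$, which is the second inequality.

The process ends with a $(\lambda,K)$-sparse multigraph $Y=G/W$. Its girth is at least $\lambda$, so it is simple. The node of $Y$ corresponding to $Z$ has degree
$$d|V(Z)|-2|E(Z)|=(d-2)|V(Z)|-2(\beta(Z)-1).$$

- If $\beta(Z)=0$, then $Z$ is a single node by (8), and the degree is $d$.
- If $\beta(Z)=1$, the degree is at least $|V(Z)|\ge3$.
- If $\beta(Z)\ge2$, Lemma A.6 gives $|V(Z)|\ge(\Lambda-1)(\beta(Z)-1)$. The degree is then at least $\Lambda-3\ge3$. $\square$

*Proof of Theorem 3.3.* The contraction $G\to Y$ is surjective on fundamental groups. It sends each cycle to a closed walk that is no longer than the cycle. It therefore induces a surjection $\Gamma_r(G)\to\Gamma_r(Y)$.

Since $K\ge c_0^2\lambda^2$, Theorem A.5 shows that $\Gamma_r(Y)$ is infinite for $r\le2\lambda-6$. Together with (1) and (F1), this proves part 1.

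For part 2, let $r<12\lambda/11$. Let $C\ne C'$ be cycles of $Y$ of length at most $r$. By (5), their union has at least $2\lambda$ edges. Hence
$$|E(C)\cap E(C')|\le|C|+r-2\lambda<|C|/6.$$

Identify all nodes of $X_r(Y)$ to one point. The resulting complex presents the free product of $\Gamma_r(Y)$ with a free group. Its generators are the edges, and its relators are the cycles of length at most $r$. No relator repeats a generator, so the last inequality is the small cancellation condition $C'(1/6)$.

A finitely presented $C'(1/6)$ group is hyperbolic and acts properly and cocompactly on a CAT(0) cube complex (Wise, 2004). Such a group is virtually special, and hence residually finite (Agol, 2013). Thus the subgroup $\Gamma_r(Y)$ is residually finite. As it is infinite, it has finite quotients of arbitrarily large order, and so does $\Gamma_r(G)$. $\square$

## A.5 Proof of Theorem 4.3

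*Proof of Lemma 4.2.* Suppose two nodes of a patch $P\subset H$ have the same image. A path of length at most $r$ between them projects to a closed walk. All lifts of that walk are closed, so the two nodes coincide. Thus $p$ maps $P$ isomorphically onto a patch of $G$.

Conversely, the fundamental group of a patch $Q\subset G$ is normally generated by cycles of length at most $r$. These act trivially on the fibers of $p$. So $p^{-1}(Q)$ is a disjoint union of copies of $Q$, which gives the count of preimages.

It follows that $p$ maps the marked patches nested with $P$ bijectively to those nested with $p(P)$, and preserves the types of nested pairs. Equality of states follows by induction on the layers. $\square$

*Proof of Theorem 4.3.* (1) Double covers correspond to classes $\alpha\in H^1(G;\mathbb F_2)$. When the attributes are distinct, every isomorphism of attributed covers commutes with the projections. Different classes therefore give non-isomorphic graphs.

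The cover of class $\alpha$ is $r$-local exactly when $\alpha$ vanishes on all cycles of length at most $r$. For $r\le\log_bn$ there are $o(n)$ such cycles, by the proof of Theorem 3.2. So $2^{\beta(G)-o(n)}$ double covers are $r$-local. By Lemma 4.2, their graph embeddings agree.

For the converse, an attributed cycle $C$ of $G$ occurs as a subgraph of the cover exactly when $\alpha(C)=0$. The initial states can thus record $\alpha$ on every cycle of length at most $r$. If $r\ge r_{\rm hom}(G)$, these values determine $\alpha$. Theorem 3.2 completes the argument.

(2) By Theorem 3.3, $\Gamma_r(G)$ has subgroups of arbitrarily large finite index $q$. Each gives a connected $r$-local cover of degree $q$. The disjoint union of $q$ copies of $G$ is also an $r$-local cover of degree $q$. Apply Lemma 4.2 to both.

(3) In the first range, Theorem 3.3 gives an infinite connected $r$-local cover $H$. Let $\tilde v$ be a lift of $v$. By Lemma 4.2, it has the same embedding as $v$. After $L$ layers, this embedding depends only on the induced ball of radius $Lr$ about $\tilde v$.

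Take the induced ball of any radius $\rho>Lr$. It has more than $\rho$ nodes, and only nodes at distance $\rho$ can have degree below $d$. Take two copies and join each node of deficient degree to its twin. Repeat until the graph is $d$-regular. The result is finite and connected, and the ball of radius $Lr$ about $\tilde v$ is unchanged. Since $\rho$ is arbitrary, the first claim follows.

In the second range, we may assume that $r\ge2D+3$. Then $G$ is itself a patch by (1). Let one layer record, at each node, the isomorphism types of all patches containing it.

Suppose a node of a connected graph $H$ has the same record as $v$. Then it lies in a copy of $G$. If this copy is not all of $H$, some further edge meets it. Adding that edge gives a subgraph of diameter at most $D+1$, which is a patch by (1). This patch has more edges than any patch of $G$, contradicting the equality of the records. Hence $H\cong G$. $\square$
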